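\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\eop}{\hfill\ensuremath{\square}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1}}

\title{Near-Optimal Adversarial Robustness from\\ Noise-Averaged Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Richardson and Weiss showed that the Bayes-Optimal classifier of a Gaussian mixture is robust when the components are symmetric and well separated, but can be arbitrarily vulnerable when they are asymmetric. We show that one change to the decision rule removes this vulnerability: average the log-likelihood of each component over Gaussian noise of uniformly random variance. The result is a \emph{diffusion classifier} with a particular weighting. Consider any mixture of $k$ Gaussians in $\R^d$ on which \emph{some} classifier has adversarial risk $\eps$ at radius $r$. We prove that the averaged rule has adversarial risk $O(k\eps^{3/4})$ at radius $r/O(\sqrt{\log d})$. For arbitrary log-concave components the same holds at radius $r/O(\log d)$. No symmetry, separation or conditioning is assumed. The factor $\sqrt{\log d}$ is optimal among all weightings of the noise levels, and any single noise level loses $d^{1/4}$. We also show that when the components are hidden inside a model of the whole class, any method that makes few queries to the model can lose a power of $d$.
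\end{abstract}

\noindent{\bf Keywords:} Adversarial Examples, Bayes Optimal, Generative Classifiers, Diffusion Models

\section{Introduction}

Adversarial examples \citep{szegedy} are often blamed on discriminative training. A classifier that only has to separate the classes may rely on any fragile feature that does the job, and so it is natural to hope that a classifier which models the whole image will be harder to fool \citep{schott}.

The evidence points in two directions. \citet{rw} studied mixtures of factor analyzers (MFA), for which the likelihood can be computed exactly. They found that one component with a different noise variance can bring the Bayes-Optimal decision boundary close to nearly every datapoint. Thus even the \emph{true} generative model can give a vulnerable classifier, and they proposed such asymmetry as a cause of adversarial examples that lies in the data. Classifiers based on the likelihoods of deep generative models are vulnerable as well \citep{fetaya,zimmermann}. On the other hand, diffusion classifiers, which compare reweighted denoising errors, appear to be robust without any adversarial training. On CIFAR-10 at $\ell_2$ radius $0.5$, \citet{chenA} report a robust accuracy of $0\%$ for a classifier that uses the likelihood of a diffusion model and $77\%$ for a diffusion classifier.

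This raises a basic question. Suppose that a robust classifier exists and that we know the generative model. Is there a fixed recipe that turns the model into a classifier that is almost as robust as the best one?

In this paper we give such a recipe for all mixtures of log-concave distributions. It scores each component separately, as the Bayes rule does, and it involves no adversarial training or minimax problem. For Gaussians it amounts to replacing the inverse covariance by a matrix logarithm. Our main theorem compares this rule with \emph{every} measurable classifier and shows that it gives up only a logarithmic factor in the radius. Whatever vulnerability asymmetry causes beyond this factor is therefore a defect of the likelihood-ratio rule, and can be repaired using the same model.

Section~\ref{sec:rule} defines the rule and states its guarantees. Section~\ref{sec:lower} shows that its two ingredients, the weighting and the use of components, are both needed. Section~\ref{sec:related} discusses earlier work, and the proofs are in the appendix.

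\section{A Robust Classifier from the Same Generative Model}
\label{sec:rule}

\subsection{Mixtures with computable noisy likelihoods}

The data come from components $P_1,\dots,P_k$ on $\R^d$ with priors $\pi_i>0$ and labels $y_i$. A class may have many components. The adversarial risk of a classifier $h$ at radius $r$ is
\[
\cR_r(h)=\sum_i\pi_i\,P_i\{x:\ h(x+\delta)\neq y_i\text{ for some }\|\delta\|\le r\},
\]
where the norm is Euclidean. We write $\cR_r^*$ for its infimum over all Borel classifiers.

For a distribution $P$, let $p_s$ be the density of $X+\sqrt s\,g$, where $X\sim P$ and $g\sim N(0,I)$. Let $P^{s,u}(dx)\propto e^{-\|x-u\|^2/2s}P(dx)$ be the posterior of $X$ given $X+\sqrt s\,g=u$. Its mean $D^P_s(u)$ is the optimal denoiser. We write $\mu f$ for $\int f\,d\mu$, and call $\mu$ \emph{$v$-concentrated} if
\[
\mu\, e^{f-\mu f}\le e^{v\,\Lip(f)^2/2}\quad\text{for every Lipschitz }f .
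\]
For $\kappa\ge1$, we call $P$ \emph{$\kappa$-regular} if every posterior $P^{s,u}$ is $\kappa s$-concentrated.

\emph{Every log-concave distribution is $1$-regular}, because its posteriors are $1/s$-strongly log-concave \citep{bl}. This includes every Gaussian, however singular its covariance, as well as Laplace factor models and uniform distributions on convex sets. The class is larger than this. For example, a product of one-dimensional densities, each within a factor $b$ of a log-concave density, is $b^2$-regular, by the perturbation and tensorization properties of log-Sobolev inequalities \citep[Chapter 5]{bgl}.

The rule has one parameter $S>0$. Put $J=\lceil\log_2d\rceil+2$ and $s_{\min}=2^{-J-1}S$, and define
\begin{equation}\label{eq:score}
e_i(x)=\log\pi_i+\E\,\log p_{i,s}(x+\sqrt s\,g),\qquad s\sim\mathrm{Uniform}[s_{\min},S].
\end{equation}
The \emph{noise-averaged classifier} $h_S$ outputs the label of the component with the largest $e_i(x)$.

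This is a diffusion classifier. By a known identity \citep{kong,kingma}, for components with finite variance and up to a constant common to all of them,
\[
e_i(x)=\log\pi_i-\frac12\int_0^\infty\frac{w(s)}{s}\;\E\big\|x-D_s^{P_i}(x+\sqrt s\,g)\big\|^2\,\frac{ds}{s},
\]
where $w$ is the distribution function of the noise variance in \eqref{eq:score}. Away from the cutoff $s_{\min}$, the weight per unit of $\log s$ is approximately $\min(1/s,1/S)$. This is the min-SNR weight that \citet{hang} introduced to speed up training.

\subsection{Provably near-optimal robustness}

From now on all components are $\kappa$-regular, and we set
\[
\Lambda=1\ \text{ if the components are Gaussian},\qquad\Lambda=J\ \text{ otherwise}.
\]
Thus $\sqrt{J\Lambda}$ is of order $\sqrt{\log d}$ in the first case and $\log d$ in the second.

\stmt{Theorem 1: \emph{Near-optimal} radius.} There is a constant $C$, depending only on $\kappa$, such that for all $r,\rho,S>0$,
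\[
\cR_\rho(h_S)\ \le\ Ck\,e^{CJ\rho^2/S}\left(\cR_r^*+e^{-r^2/(C\Lambda S)}\right).
\]
In particular, if $\cR_r^*\le\eps$ with $0<\eps<1$, and $S=r^2/(C\Lambda\log(1/\eps))$, then
\[
\cR_\rho(h_S)\le 2Ck\,\eps^{3/4}\qquad\text{at}\qquad\rho=\frac{r}{2C\sqrt{J\Lambda}} .
\]

No eigenvalue, rank or condition number appears in the bound, and neither does the diameter of the data. The components may overlap, and the best classifier may be arbitrarily complicated.

The optimality of the Bayes rule rests on the identity $\int_A(q/p)\,dP=Q(A)$: the likelihood ratio can be large on a set only if that set is likely under $Q$. Theorem 1 rests on a version of this identity that survives an adversary.

\stmt{Lemma 1: \emph{Robust} change of measure.} Let $P,Q$ be two components and let $\Delta(x)=\E\log(q_s/p_s)(x+\sqrt s\,g)$, with $s$ as in \eqref{eq:score}. For a nonempty Borel set $A$, let $A^r=\{x:\mathrm{dist}(x,A)\le r\}$. Then
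\[
\int_A\ \sup_{\|\delta\|\le\rho}e^{\Delta(x+\delta)}\,P(dx)\ \le\ Ce^{CJ\rho^2/S}\left(Q(A^r)+e^{-r^2/(C\Lambda S)}\right).
\]

Informally, the reason is as follows. Generate $P$ and $Q$ by halving the noise variance $J$ times, and suppose that their steps at variance $s_j$ differ by a distance $\omega_j$. This step contributes about $\omega_j^2/s_j$ to the log-likelihood margin, while an attack gains at most about $(\rho\omega_j+\rho^2)/s_j$. Unequal factors $1/s_j$ let a tiny discrepancy at one scale outweigh a large one at another, which is what happens in an asymmetric dataset. A uniform variance gives each octave a weight proportional to $s_j$ and cancels these factors. The margin becomes $\sum_j\omega_j^2/S$, and this sum must be large if any classifier separates $P$ from $Q$ robustly.

The factor $k$ in Theorem 1 matters when the optimal risk is not small. It can be removed by a calibration step. Suppose that the labels are $\pm1$. Given $x$, draw independently
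\[
U\sim N(x,SI/2),\qquad\iota=i\ \text{ with probability proportional to }e^{e_i(x)} .
\]
Let $b(U,\iota)$ be the Bayes-Optimal prediction of the label from these two features. Put $\phi(x)=\Pr[b(U,\iota)=1\mid x]$, and let $h_{S,\theta}(x)=1$ if $\phi(x)>\theta$ and $-1$ otherwise.

\stmt{Theorem 2: \emph{Near-optimal} risk.} There are constants $C_1,C_2$, depending only on $\kappa$, with the following property. Let $k\ge2$, $r>0$, $0<\eps<1/2$, $t=\log(k/\eps)$ and $S=r^2/(C_1\Lambda t)$. For $\theta$ uniform on $[0,1]$,
\[
\E_\theta\,\cR_\rho(h_{S,\theta})\le\cR_r^*+\eps\qquad\text{at}\qquad\rho=\frac{\eps\,r}{C_2\sqrt{J\Lambda}\;t^{3/2}} .
\]

\subsection{Symmetric and asymmetric datasets revisited}

For $P_i=N(\mu_i,\Sigma_i)$ the expectation in \eqref{eq:score} is elementary. Up to a common constant,
\[
e_i(x)=\log\pi_i-\frac{1}{2(S-s_{\min})}\Big[(x-\mu_i)^T\log(\Sigma_i+sI)\,(x-\mu_i)+s\log\det(\Sigma_i+sI)\Big]_{s=s_{\min}}^{s=S}.
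\]
For an MFA with isotropic noise, the matrix in this quadratic form is again a low-rank matrix plus a multiple of the identity. The rule then costs as much to evaluate as the Bayes rule.

\citet{rw} obtain their asymmetric datasets by adding broad ``outlier'' components to symmetric ones. This raises $\cR_r^*$ by at most the prior mass of the outliers, and it leaves $\kappa=\Lambda=1$. So Theorems 1 and 2 apply with the same constants to both kinds of dataset, although the Bayes rule is robust on only one of them.

The model also need not be exact. Suppose that the data can be coupled to the model with equal labels and $\E\|X-X'\|\le W$. By Markov's inequality, the risk of any classifier at radius $\rho/2$ under either distribution is at most its risk at radius $\rho$ under the other, plus $2W/\rho$.

\section{Lower Bounds: Why This Weighting, and Why Components?}
\label{sec:lower}

One might expect any reasonable amount of noise to cure asymmetry. To test this, let $\nu$ be any distribution supported on a compact subset of $(0,\infty)$, and let $h_\nu$ be the rule \eqref{eq:score} with $s\sim\nu$. The choice of $\nu$ may depend on $d$, $r$ and $\eps$. Say that $\nu$ \emph{tolerates} a radius $\rho\in(0,r]$ if $\cR_\rho(h_\nu)<1/2$ for every pair of equally likely Gaussian classes in $\R^d$ with $\cR_r^*\le\eps$. For small fixed $\eps$, Theorem 1 shows that the uniform weighting tolerates $r/O(\sqrt{\log d})$.

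\stmt{Theorem 3: \emph{Other} weightings.} For each $0<\eps<1/2$ there is a $C$ such that, if $d\ge C$ and $\nu$ tolerates $\rho$, then:
\begin{enumerate}
\item[(a)] $\rho\le Cr/\sqrt{\log d}$.
\item[(b)] If $\nu$ is a single noise level, then $\rho\le Cr\,d^{-1/4}$.
\item[(c)] Let $F(v)=\E_{s\sim\nu}\,v^2/(v+s)^2$, a smoothed version of the distribution function of $\nu$. Then $F(v)/v$ varies by a factor of at most $C(r/\rho)^2$ over $v\in[r^2/d,\rho^2]$.
\end{enumerate}

By (a), the dependence on the dimension in the Gaussian case of Theorem 1 is optimal over all weightings. By (c), any weighting that loses only logarithmic factors is itself uniform, up to smoothing and logarithmic factors.

The second ingredient is that each component is scored separately. This is automatic when each class is regular, and it is easy in an MFA. A diffusion model of a multimodal class, however, reveals only the sum over its components. Could a cleverer algorithm make up for this?

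We give the algorithm a \emph{class-level oracle}. A call either returns a fresh labeled sample, or takes any label $y$, variance $s>0$ and point $u$. In the second case it returns an exact sample from the posterior of class $y$ at $(s,u)$, together with $\log\sum_{i:y_i=y}\pi_ip_{i,s}(u)$ plus independent $N(0,\tau^2)$ noise. This is the information on which purification, denoised smoothing and class-level diffusion classifiers are based. The algorithm may be randomized, may choose its calls adaptively after seeing the test point, and has unlimited computation.

\stmt{Theorem 4: \emph{Hidden} components.} For every $0<\alpha<1/2$ there are $c,C>0$ such that, whenever $C\le\log k\le cd$, there is an $r>0$ with the following property. For every algorithm that makes at most $k^{1/30}$ calls with $\tau=k^{-1/30}$, there is a mixture of at most $k$ log-concave components with $\cR_r^*\le k^{-5}$ on which perturbations of norm at most
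\[
Cr\left(\frac{\log k}{d}\right)^{1/2-\alpha}
\]
make the algorithm err with probability at least $0.4$.

\medskip
On the same mixtures, Theorem 1 gives risk $O(k^{-2})$ at radius $r/O(\log d)$. The exponent $1/2$ cannot be increased, since randomized smoothing \citep{cohen} attains it. Indeed, noise with $\sigma=r/(2\sqrt d)$ has norm at most $r$ except with probability $e^{-d/2}$, so the Bayes rule for the noisy data has error $O(k^{-5})$. By Cauchy--Schwarz, a shift of norm $\rho$ turns an error probability $p$ into at most $\sqrt p\,e^{\rho^2/2\sigma^2}$, which allows $\rho$ of order $r\sqrt{\log k/d}$.

\section{Related Work}
\label{sec:related}

The closest earlier results concern Gaussian models. \citet{rw} prove that the Bayes rule is robust for an MFA with equal spectra, disjoint subspaces and vanishing noise. \citet{ellips} give a pointwise certificate for the Bayes rule of general Gaussian classes. Such a certificate measures the robustness that this rule happens to have, and so it is necessarily small on asymmetric data. For two Gaussians with a common covariance, the optimal robust classifier is linear and is known exactly \citep{bhagoji,dobriban,dan}. For general distributions, the optimal risk is the value of an optimal transport problem \citep{bhagoji,pydi}. Our rule competes with that optimum without solving the transport problem.

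Diffusion classifiers were proposed by \citet{li}, \citet{clark} and \citet{chenA}. \citet{chenB} bound their Lipschitz constant, obtain stronger certificates by adding randomized smoothing, and note that they cannot determine the optimal weighting theoretically. These results certify individual predictions. As far as we know, no earlier result compares the robustness of a diffusion classifier with the best possible, or identifies the weighting that such a comparison requires.

Diffusion models are also used to remove perturbations before classification \citep{nie,carlini}. Theorem 4 limits what any such use of a class-level model can guarantee. Unlike the hardness results of \citet{bubeck}, it assumes that the generative model has already been learned. Its construction borrows moment matching from \citet{dks}, and masking by a few heavy elements from \citet{parnas}. \citet{xun} hide codebooks from a score oracle in a related way, to prove lower bounds for sampling.

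Our proofs use the entropy method for transport inequalities \citep{marton,talagrand,bg}, applied along a noising process as in \citet{lehec} and \citet{eldan}. KL divergence integrated over noise levels appears in \citet{luo}, and \citet{kwon} bound Wasserstein distance by a score-matching loss. What we add is that one weighting controls both the transport distance and the gain of an adversary, with only logarithmic loss. Theorem 2 also uses the idea of \citet{lecuyer} of classifying from features whose distribution is stable under perturbation.

\section{Discussion}

\citet{rw} distinguished two sources of adversarial examples, asymmetric data and suboptimal learning. Our results show that, for every mixture of log-concave components, the first can be removed up to a logarithmic factor in the radius. The generative model already contains a nearly optimal robust classifier, and the likelihood fails to expose it because it weights the scales of the data too unevenly. This also provides a computable reference classifier for asymmetric datasets, against which trained networks can be compared.

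The results have limits. We have not optimized the constants or run experiments, and we do not analyze the training of CNNs. For non-Gaussian components a gap remains between $\sqrt{\log d}$ and $\log d$. Finally, the theorems concern the exact denoisers of regular distributions, and a trained network need not be one. They do suggest two things to try in practice: use the min-SNR weighting at test time, and condition the model on fine subclasses.

\appendix
\section{Proofs}

Constants $C$ may change from line to line. In \ref{a:one} and \ref{a:two} they depend only on $\kappa$. We write $W_1,W_2$ for the Wasserstein distances and use three standard facts.

\begin{enumerate}
\item[(F1)] \emph{Gibbs principle.} For locally bounded $F$, $\log\mu e^F=\sup_M\{MF-\KL(M\|\mu)\}$. The supremum may be restricted to compactly supported $M$ with bounded density with respect to $\mu$.
\item[(F2)] If $\mu$ is $v$-concentrated, then $\mathrm{Var}_\mu f\le v\Lip(f)^2$ and $W_1(M,\mu)^2\le2v\,\KL(M\|\mu)$ for all $M$ \citep{bg}. If $\mu$ is Gaussian with covariance at most $vI$, the second bound also holds for $W_2$ \citep{talagrand}. Concentration constants add under independent sums.
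\item[(F3)] Differentiation gives $\nabla\log p_s(u)=(D_s^P(u)-u)/s$ and $\nabla_u P^{s,u}f=\mathrm{Cov}_{P^{s,u}}(f(X),X)/s$. Hence for $\kappa$-regular $P$ we have $0\preceq\nabla D_s^P\preceq\kappa I$, and $u\mapsto P^{s,u}f$ is $\kappa$-Lipschitz whenever $f$ is $1$-Lipschitz.
\end{enumerate}

\subsection{Proof of Theorem 1 -- \emph{Near-Optimal} Radius}
\label{a:one}

We begin with a transport inequality across noise levels. For $0\le j\le J$ put
\[
s_j=2^{-j},\qquad w_j=\frac{2^{-j-1}}{1-2^{-J-1}} .
\]
Then $\sum_jw_j=1$, $\ s_j/2\le w_j\le s_j$, and $\sum_{j\ge1}w_j\le1/2$.

Fix $u\in\R^d$. Given a distribution $M$, draw $X\sim M$ and run a Brownian bridge from $X$ at time $0$ to $u$ at time $1$. Let $Y_j$ be its position at time $s_j$, so that $Y_0=u$, and let $M_j$ be the law of $Y_j$. The sequence $X,Y_J,\dots,Y_0$ is a Markov chain whose transition kernels do not depend on $M$. Given $X$ and $Y_{j-1}$,
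\begin{equation}\label{eq:mid}
Y_j\sim N\big((X+Y_{j-1})/2,\ s_jI/2\big).
\end{equation}
Define $K(M\|M')=\sum_{j=1}^Jw_j\KL(M_j\|M'_j)$.

\stmt{Lemma A.1: \emph{Multiscale} transport.} Let $Q$ be $\kappa$-regular, $Q'=Q^{1,u}$, and let $M$ have compact support. Write $K=K(M\|Q')$ and, for the chain started from $M$, put $\eta_j=\E[X\mid Y_j]-D^Q_{s_j}(Y_j)$. Then
\[
\text{(i)}\quad\sum_{j=0}^J\E\|\eta_j\|^2\le C(K+1),\qquad\qquad\text{(ii)}\quad W_1(M,Q')^2\le CJ(K+1).
\]
If $Q$ is Gaussian, then (ii) holds without the factor $J$.

\stmt{Proof:} Let $\mathsf m_j(\cdot|z)$ and $\mathsf q_j(\cdot|z)$ be the laws of $Y_j$ given $Y_{j-1}=z$ in the chains started from $M$ and from $Q'$. The second chain is Brownian motion started from $Q$ and conditioned to be at $u$ at time $1$. By \eqref{eq:mid}, $\mathsf q_j(\cdot|z)$ is therefore the law of $(z+X')/2+N(0,s_jI/2)$ with $X'\sim Q^{s_{j-1},z}$. Its concentration constant is at most $\kappa s_{j-1}/4+s_j/2\le\kappa s_j$. The tower property gives
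\begin{equation}\label{eq:tower}
\int Q^{s_j,z'}\,\mathsf q_j(dz'|z)=Q^{s_{j-1},z}.
\end{equation}
Below, both kernels are evaluated at $z=Y_{j-1}$. By \eqref{eq:mid}, the mean of $\mathsf m_j$ minus the mean of $\mathsf q_j$ is $\eta_{j-1}/2$.

The two chains have the same kernel from $Y_j$ to $Y_{j-1}$, so the divergence between the two laws of $(Y_j,Y_{j-1})$ equals $\KL(M_j\|Q'_j)$. The chain rule then gives $\E\,\KL(\mathsf m_j\|\mathsf q_j)\le\KL(M_j\|Q'_j)$. With $\omega_j=W_1(\mathsf m_j,\mathsf q_j)$, (F2) yields
\begin{equation}\label{eq:omega}
\sum_{j=1}^J\E\,\omega_j^2\le4\kappa K,\qquad\|\eta_{j-1}\|\le2\omega_j .
\end{equation}

\emph{Proof of (i).} By \eqref{eq:omega}, only $\eta_J$ remains to be bounded. For $j\in\{J-1,J\}$ and any starting distribution, the choice of $J$ gives
\begin{equation}\label{eq:lin}
\E\Big\|X-\frac{Y_j-s_ju}{1-s_j}\Big\|^2=\frac{ds_j}{1-s_j}\le1 .
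\end{equation}
Hence $\E\|X-\E[X|Y_j]\|^2\le1$ for these two values of $j$, and $\E[X|Y_J]-\E[X|Y_{J-1}]$ has $L^2$ norm at most $2$. By \eqref{eq:mid}, also $\E\|Y_J-\E[Y_J|Y_{J-1}]\|^2\le1/4+ds_J/2\le1$. Finally, by \eqref{eq:tower} and (F3),
\begin{align*}
\|D^Q_{s_J}(Y_J)-D^Q_{s_{J-1}}(Y_{J-1})\|&\le\kappa\int\|Y_J-z\|\,\mathsf q_J(dz)\\
&\le\kappa\Big(\|Y_J-\E[Y_J|Y_{J-1}]\|+\tfrac12\|\eta_{J-1}\|+\sqrt{\kappa s_Jd}\Big).
\end{align*}
Together these give $\E\|\eta_J\|^2\le C(\E\|\eta_{J-1}\|^2+1)$, which proves (i).

\emph{Proof of (ii).} Let $f$ be $1$-Lipschitz and put $f_j(z)=Q^{s_j,z}f$, so that $f_0(u)=Q'f$. By \eqref{eq:tower} and (F3),
\[
\E[f_j(Y_j)-f_{j-1}(Y_{j-1})]=\E[\mathsf m_jf_j-\mathsf q_jf_j]\le\kappa\,\E\,\omega_j .
\]
At the last level, the triangle inequality gives
\[
\E[f(X)-f_J(Y_J)]\le\E\|X-\E[X|Y_J]\|+\E\|\eta_J\|+\sqrt{\kappa s_Jd}\le C\sqrt{K+1}.
\]
Summing, and using Cauchy--Schwarz with \eqref{eq:omega}, we get $Mf-Q'f\le C\sqrt{J(K+1)}$.

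\emph{The Gaussian case.} Let $Q$ have covariance $\Sigma$. Then $D^Q_{s_j}$ is affine with slope $A_j=\Sigma(\Sigma+s_jI)^{-1}$. The law $\mathsf q_j(\cdot|z)$ is Gaussian, with a covariance that is at most $s_jI$ and does not depend on $z$. Its mean is affine in $z$ with slope
\[
H_j=(I+A_{j-1})/2=(\Sigma+s_jI)(\Sigma+s_{j-1}I)^{-1}.
\]
For $j=1,\dots,J$ in turn, draw $(Y_j,\tilde Y_j)$ from a $W_2$-optimal coupling of $\mathsf m_j(\cdot|Y_{j-1})$ and $\mathsf q_j(\cdot|Y_{j-1})$. Let $\mathcal F_j$ be the history through step $j$, and put $\xi_j=Y_j-\tilde Y_j$. As in \eqref{eq:omega},
\[
\sum_j\E\|\xi_j\|^2\le4K,\qquad\E[\xi_j|\mathcal F_{j-1}]=\eta_{j-1}/2 .
\]
Set $Y'_0=u$ and $Y'_j=\tilde Y_j+H_j(Y'_{j-1}-Y_{j-1})$. Given $\mathcal F_{j-1}$, the law of $Y'_j$ is $\mathsf q_j(\cdot|Y'_{j-1})$, so $Y'_J\sim Q'_J$. Moreover,
\[
Y_J-Y'_J=\sum_{j=1}^J\Pi_j\xi_j,\qquad\Pi_j=(\Sigma+s_JI)(\Sigma+s_jI)^{-1}\preceq I .
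\]
The martingale part $\sum_j\Pi_j(\xi_j-\eta_{j-1}/2)$ has second moment at most $4K$. It remains to bound $\sum_j\Pi_j\eta_{j-1}$. Since $\E[X|Y_j]$ is a martingale and $D^Q_{s_j}$ is affine, \eqref{eq:tower} gives
\begin{equation}\label{eq:decay}
\E[\eta_j|\mathcal F_{j-1}]=(I-A_j/2)\,\eta_{j-1}.
\end{equation}

We work in one eigendirection of $\Sigma$, with eigenvalue $v$, where all these quantities are scalars. On the levels with $s_j>v$ we have $\Pi_j\le2\max(v,s_J)/s_j$. So $\sum\Pi_j^2\le C$ over these levels, and by Cauchy--Schwarz their contribution has second moment at most $C\sum_j\E\eta_j^2$. On the levels with $s_j\le v$ we have $0\le1-A_j/2\le3/4$. For two such levels $j\le l$, \eqref{eq:decay} gives
\[
0\le\E[\eta_{l-1}\eta_{j-1}]\le(3/4)^{l-j}\,\E\eta_{j-1}^2 .
\]
Hence their contribution also has second moment at most $C\sum_j\E\eta_j^2$.

Summing over eigendirections and using (i), we get $W_2(M_J,Q'_J)^2\le C(K+1)$. Applying \eqref{eq:lin} to both chains gives $W_1(M,Q')\le2W_2(M_J,Q'_J)+2$. \eop

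Next we turn this into an exponential inequality. Let $P,Q$ be two components and fix $T\in[S/2,S]$. Let $X\sim P$ and $Y_j=X+B_{Ts_j}$, where $B$ is an independent Brownian motion. For $\rho\ge0$ define
\[
V_T(x,u)=\E\Big[\sup_{\|\delta\|\le\rho}\sum_{j=0}^Jw_j\log\frac{q_{Ts_j}}{p_{Ts_j}}(Y_j+\delta)\ \Big|\ X=x,\ Y_0=u\Big].
\]

\stmt{Lemma A.2.} For every $1$-Lipschitz $f$, real $\lambda$ and Borel $\varphi\ge0$,
\[
\E\Big[\varphi(Y_0)\,e^{V_T(X,Y_0)+\lambda(f(X)-Q^{T,Y_0}f)}\Big]\le e^{1+CJ\rho^2/S+C\Lambda S\lambda^2}\int\varphi\,q_T .
\]

\stmt{Proof:} Rescaling space preserves regularity, so we may assume $T=1$. Put $L_j=\log(q_{s_j}/p_{s_j})$, which has at most quadratic growth. Fix $u$, and let $P'=P^{1,u}$, $Q'=Q^{1,u}$ and
\[
F(x)=V_1(x,u)-L_0(u)+\lambda(f(x)-Q'f).
\]
It suffices to show that $\log P'e^F\le1+CJ\rho^2+C\Lambda\lambda^2$. The lemma then follows by exponentiating, multiplying by $\varphi(u)e^{L_0(u)}p_1(u)=\varphi(u)q_1(u)$, and integrating over $u$.

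We apply (F1). Take a compactly supported $M$ with bounded density with respect to $P'$, and run the bridge from $X\sim M$ to $u$. By (F3), $s_j\nabla L_j=D^Q_{s_j}-D^P_{s_j}$, and this map is $\kappa$-Lipschitz. At $Y_j$ it equals $\eta_j^P-\eta_j^Q$, where $\eta^P_j,\eta^Q_j$ are the vectors of Lemma A.1 for $P$ and $Q$. Since $w_j\le s_j$,
\[
\sup_{\|\delta\|\le\rho}\sum_jw_jL_j(Y_j+\delta)\le\sum_jw_jL_j(Y_j)+\rho\sum_j\big(\|\eta_j^P\|+\|\eta_j^Q\|\big)+\frac{(J+1)\kappa\rho^2}{2}.
\]
Write $K_P=K(M\|P')$ and $K_Q=K(M\|Q')$. For $j\ge1$, Bayes' rule gives $L_j-L_0(u)=\log(dQ'_j/dP'_j)$. Therefore
\[
\E\sum_jw_jL_j(Y_j)-L_0(u)=K_P-K_Q .
\]
Also $\KL(M\|P')\ge2K_P$, by data processing and $\sum_{j\ge1}w_j\le1/2$. Put $Z=K_P+K_Q+1$, which is finite. Lemma A.1 and Cauchy--Schwarz now give
\begin{align*}
MF-\KL(M\|P')&\le1-Z+C\rho\sqrt{JZ}+CJ\rho^2+C|\lambda|\sqrt{\Lambda Z}\\
&\le1+CJ\rho^2+C\Lambda\lambda^2,
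\end{align*}
where the last step uses $ab\le a^2/2+b^2/2$ twice with $a=\sqrt Z$. \eop

\stmt{Proof of Lemma 1:} Draw $T$ uniformly from $[S/2,S]$, and independently draw $j$ with probability $w_j$. Then $Ts_j$ is uniform on $[s_{\min},S]$. Consequently
\begin{equation}\label{eq:avg}
\sup_{\|\delta\|\le\rho}\Delta(x+\delta)\le\E[V_T(X,Y_0)\mid X=x].
\end{equation}
By Jensen's inequality, the integral in Lemma 1 is at most $\E[\mathbf 1_A(X)e^{V_T(X,Y_0)}]$. Take $f=\mathrm{dist}(\cdot,A)$. For $\lambda\ge0$,
\[
\mathbf 1_A(X)\le\mathbf 1\{Q^{T,Y_0}f\le r/2\}+e^{\lambda(Q^{T,Y_0}f-f(X)-r/2)} .
\]
For each $T$, we apply Lemma A.2 to the two terms. The second contributes at most
$\exp(1+CJ\rho^2/S+C\Lambda S\lambda^2-\lambda r/2)$, and we take $\lambda=r/(4C\Lambda S)$. The first contributes at most $e^{1+CJ\rho^2/S}\Pr[Q^{T,Y'}f\le r/2]$, where $Y'=X'+\sqrt T g$ and $X'\sim Q$. Given $Y'$, the law of $X'$ is $Q^{T,Y'}$, which is $\kappa S$-concentrated. Hence
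\[
\Pr[Q^{T,Y'}f\le r/2]\le\Pr[f(X')\le r]+\Pr[f(X')-Q^{T,Y'}f>r/2]\le Q(A^r)+e^{-r^2/(8\kappa S)} .
\]
Adding the two contributions proves the lemma. \eop

\stmt{Proof of Theorem 1:} Let $h$ be any classifier, and let $A_i$ be the set of $x$ such that $h=y_i$ on the closed ball of radius $r$ around $x$. This set is universally measurable, and we replace it by a Borel subset of the same $P_i$-measure. If $y_l\ne y_i$, then $A_i$ and $A_l$ are at distance at least $2r$, so $P_l(A_i^r)\le P_l(A_l^c)$.

Let $\Delta_{il}$ be the function $\Delta$ for $P=P_i$ and $Q=P_l$, so that $e_l-e_i=\log(\pi_l/\pi_i)+\Delta_{il}$. If $h_S(x+\delta)\ne y_i$, then $e_l\ge e_i$ at $x+\delta$ for some $l$ with $y_l\ne y_i$. Therefore
\begin{align*}
\cR_\rho(h_S)&\le\cR_r(h)+\sum_i\sum_{l:\,y_l\ne y_i}\pi_l\int_{A_i}\sup_{\|\delta\|\le\rho}e^{\Delta_{il}(x+\delta)}\,P_i(dx)\\
&\le\cR_r(h)+Ck\,e^{CJ\rho^2/S}\big(\cR_r(h)+e^{-r^2/(C\Lambda S)}\big),
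\end{align*}
by Lemma 1 and $\sum_l\pi_lP_l(A_l^c)=\cR_r(h)$. Now take the infimum over $h$. \eop

\subsection{Proof of Theorem 2 -- \emph{Near-Optimal} Risk}
\label{a:two}

\stmt{Proof:} We show that the features $(U,\iota)$ retain the label and that their distribution is stable.

\emph{The features retain the label.} Let $h$ be any classifier, and let $A_\pm$ be the set of $x$ such that $h=\pm1$ on the closed ball of radius $r$ around $x$. The function $f=\min(2r,\mathrm{dist}(\cdot,A_+))$ is $1$-Lipschitz. It equals $0$ on $A_+$ and $2r$ on $A_-$. With $T$ uniform on $[S/2,S]$, define
\[
F_l(u)=\E\,P_l^{T,\,u+\sqrt{T-S/2}\,g}f,\qquad\bar f_l(x)=\E\,F_l(x+\sqrt{S/2}\,g)=\E\,P_l^{T,\,x+\sqrt Tg}f .
\]
By Lemma A.2 with $\rho=0$ and $\varphi=1$, together with \eqref{eq:avg} and Jensen's inequality,
\[
\int e^{\Delta_{il}+\lambda(f-\bar f_l)}\,dP_i\le e^{1+C\Lambda S\lambda^2}\qquad\text{for all }i,l,\lambda .
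\]
For every $i$ we have $\Pr[\iota=l\mid x]\le(\pi_l/\pi_i)e^{\Delta_{il}(x)}$. So for $X$ drawn from the mixture,
\[
\E\,e^{\lambda(f(X)-\bar f_\iota(X))}\le k\,e^{1+C\Lambda S\lambda^2},
\]
and $|f(X)-\bar f_\iota(X)|\ge r/2$ has probability at most $Cke^{-r^2/(C\Lambda S)}$. Each $F_l$ is $\kappa$-Lipschitz, and $U-X$ is independent of $(X,\iota)$. So $|F_\iota(U)-\bar f_\iota(X)|\ge r/2$ has probability at most $2e^{-r^2/(4\kappa^2S)}$.

For $C_1$ large, these two probabilities sum to at most $\eps/3$. The rule that predicts $+1$ when $F_\iota(U)<r$ therefore has error at most $\cR_r(h)+\eps/3$. The Bayes-Optimal rule $b$ is at least as good for every $h$, so its error is at most $\cR_r^*+\eps/3$.

\emph{The features are stable.} Put $\rho_0=\sqrt{S/J}$. Call a point $x$ from component $i$ \emph{good} if, for every $l$, the function $a_l=t+C_0+e_i-e_l$ is nonnegative on the ball of radius $\rho_0$ around $x$. By Lemma 1 with $A=\R^d$ and Markov's inequality, a point fails to be good with probability at most $Cke^{-t-C_0}$. This is at most $\eps/3$ for a suitable constant $C_0$.

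By (F3), the Hessian of $a_l$ has norm at most $\kappa\,\E[1/s]\le C/\rho_0^2$. Let $x$ be good and $\|x'-x\|\le\rho_0/2$. A step of length $\rho_0/2$ from $x'$ against the gradient leaves $a_l$ nonnegative, so
\[
\|\nabla a_l(x')\|\le C(a_l(x')+1)/\rho_0 .
\]
The probabilities $\sigma_l=\Pr[\iota=l\mid x']$ are proportional to $e^{-a_l}$, and $a_l\le t+C_0-\log\sigma_l$. Hence
\[
\sum_l\|\nabla\sigma_l\|\le2\sum_l\sigma_l\|\nabla a_l\|\le\frac{C(t+C_0+1+\log k)}{\rho_0}\le\frac{Ct}{\rho_0}.
\]
Thus a perturbation of norm at most $\rho\le\rho_0/2$ changes the law of $\iota$ by at most $Ct\rho/\rho_0$ in total variation. It changes the law of $U$ by at most $\rho/\sqrt S$. For $C_2$ large, it therefore changes $\phi$ by at most $\eps/3$ at every good point.

Over the choice of $\theta$, a good point $x$ with label $y$ can then be attacked with probability at most $\Pr[b(U,\iota)\ne y\mid x]+\eps/3$. Averaging over $(x,y)$ and adding the probability of not being good proves the theorem. \eop

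\subsection{Proof of Theorem 3 -- \emph{Other} Weightings}

\stmt{Proof:} Here constants depend only on $\eps$. Let $m\le d-1$ and $v=16r^2/m$. On the first $m$ coordinates let $P$ be $N(0,vI)$ and $Q$ be $N(0,4vI)$. On coordinate $m+1$ let $P$ be $0$ and $Q$ be $N(0,a)$, where $a=\rho^2/2$. All other coordinates are zero.

The norm of the first $m$ coordinates concentrates at $4r$ under $P$ and at $8r$ under $Q$. Thresholding it at $6r$ shows that $\cR_r^*\le\eps$ once $m\ge m_0(\eps)$.

The adversary sets coordinate $m+1$ of a sample from $P$ to $\rho$. We bound the averaged log-ratio $\Delta$ at this point, using $\log(1+z)\le z$. The first $m$ coordinates contribute at least
\[
\frac m2\,\E_\nu\Big[\frac{s}{v+s}-\frac{s}{4v+s}-\log\frac{4v+s}{v+s}\Big]\ge-6mF(v)=-96r^2\,\frac{F(v)}{v}.
\]
Coordinate $m+1$ contributes
\[
\frac12\,\E_\nu\Big[\frac{(2a+s)a}{s(s+a)}-\log\Big(1+\frac as\Big)\Big]\ge\frac12\,\E_\nu\frac{a^2}{s(s+a)}\ge\frac{\rho^2G}{8},\qquad G=\E_\nu\frac{\rho^2}{s(s+\rho^2)} .
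\]
If the sum of these two lower bounds were positive, every sample from $P$ would be misclassified and the risk would be at least $1/2$. So tolerance implies
\begin{equation}\label{eq:tol}
\rho^2G\le Cr^2\,F(v)/v
\end{equation}
for $v=16r^2/m$ with $m_0\le m\le d-1$. Every $v\in[r^2/d,r^2]$ is within a bounded factor of such a value, and $F(v)/v$ changes by at most that factor. Hence \eqref{eq:tol} holds on the whole interval.

For (c), note that $F(v')/v'\le G$ whenever $v'\le\rho^2$, and apply \eqref{eq:tol}.

For (a), we may assume $\rho^2\ge r^2/\sqrt d$. Then at least $\frac12\log_2d$ of the values $v_l=2^{-l}\rho^2$, $l\ge0$, lie in $[r^2/d,r^2]$. On the other hand,
\[
\sum_{l\ge0}\frac{F(v_l)}{v_l}\le2\,\E_\nu\int_0^{\rho^2}\frac{dv}{(v+s)^2}=2G .
\]
Summing \eqref{eq:tol} over these values gives $\rho^2\log d\le Cr^2$.

For (b), let $s$ be the single noise level. Taking $v=r^2$ in \eqref{eq:tol} gives $\rho^4\le Cs(s+\rho^2)$, so $\rho^2\le Cs$. Taking $v=r^2/d$ then gives $\rho^4/s^2\le Cr^4/(ds^2)$. \eop

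\subsection{Proof of Theorem 4 -- \emph{Hidden} Components}

Each main component will have an address, which is visible only at low noise, and a small secret offset. A light decoy with the same address masks it at low noise, and a heavy component masks it at high noise.

\stmt{Proof:} Here constants depend only on $\alpha$. Fix an integer $m\ge1/(2\alpha)$, and let $\gamma_v$ be the $N(0,v)$ density on $\R$. Define
\[
\mu_1=\gamma_1,\qquad\mu_0=\gamma_1-\beta\,\gamma_{1/2}^{(2m)},
\]
where the superscript denotes a derivative. The function $\gamma_{1/2}^{(2m)}/\gamma_1$ is bounded together with its first two derivatives. So $\mu_0$ is a log-concave probability density for a small enough $\beta>0$. We have $\gamma_v^{(2m)}(x)=v^{-m}\mathrm{He}_{2m}(x/\sqrt v)\gamma_v(x)$, the Hermite polynomial $\mathrm{He}_{2m}$ is bounded below, and $\gamma_{s+1/2}\le\sqrt2\,\gamma_{s+1}$. Therefore, for some constant $C_0$,
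\begin{equation}\label{eq:dom}
\mu_0*\gamma_s\le(1+C_0s^{-m})\,\mu_1*\gamma_s\quad\text{pointwise.}
\end{equation}

\emph{The mixture.} Put
\[
n=\lfloor d/3\rfloor,\quad N=\lfloor(k-2)/3\rfloor,\quad t=\tfrac1{10}\log N,\quad s_*=(2C_0n/t)^{1/m},\quad\rho^2=300\,t\,s_* .
\]
By the assumption on $k$, we may take $1\le t\le n/8$. We work in $\R^{2n}\times\R^n$ and set any remaining coordinates to zero. For a word $w\in\{0,1\}^{2n}$, let $\mu_w=\bigotimes_l\mu_{w_l}$. Let $H=N(0,\rho^2I/(4n))$ on $\R^n$.

By the Gilbert--Varshamov bound there are $N$ words $a\in\{0,1\}^n$ at Hamming distance at least $n/4$ from each other and from the all-ones word $\mathbf 1$. For each $a$, independently draw a uniform label $y_a$ and a uniform point $z_a$ on the sphere of radius $\rho$ in $\R^n$. The components, all log-concave, are:
\begin{itemize}
\item two \emph{heavy} components $\mu_{(\mathbf 1,\mathbf 0)}\otimes H$ and $\mu_{(\mathbf 1,\mathbf 1)}\otimes H$, with opposite labels and prior $1/20$ each;
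\item for each $a$, two \emph{decoys} $\mu_{(a,\mathbf 0)}\otimes H$, with opposite labels and prior $N^{-8}$ each;
\item for each $a$, a \emph{main} component $\mu_{(a,\mathbf 0)}\otimes\delta_{z_a}$, with label $y_a$ and prior $(0.9-2N^{-7})/N$.
\end{itemize}

\emph{A robust classifier exists.} Choose a $1$-Lipschitz $\psi:\R\to[-1,1]$ with $\zeta=\mu_1\psi-\mu_0\psi>0$. On the first block define $\Psi(x)_l=(\psi(x_l)-\mu_0\psi)/\zeta$, so that $\Psi$ has mean $w$ under $\mu_w$. Decode $\Psi(x)$ to the nearest of the $N+2$ words in use, and output the label of the main or heavy component with that word.

Confusing $w$ with $w'$ requires $\Psi$ to deviate from $w$ by at least $\sqrt n/4$ in the direction of $w'-w$. A perturbation of norm $r=\zeta\sqrt n/8$ supplies at most half of this. By Hoeffding's inequality, the other half has probability at most $e^{-c'n}$ for some $c'>0$. So
\[
\cR_r^*\le2N^{-7}+(N+2)e^{-c'n}\le k^{-5}.
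\]
Also $\rho/r\le C(t/n)^{1/2-1/(2m)}$, so $\rho$ is within the bound in the theorem.

\emph{Main components are masked.} Fix $a$ and a call $(y,s,u)$, and let $v\in\R^n$ be the second block of $u$. Put $b=\sqrt{2t/n}\le1/2$. By the standard bound on spherical caps,
\begin{equation}\label{eq:cap}
\langle v,z_a\rangle\le b\rho\|v\|
\end{equation}
except with probability $e^{-t}$. Assume that \eqref{eq:cap} holds. Let $M$ be $H$ translated by $b\rho$ in the direction of $v$ (in any direction if $v=0$). Then $\KL(M\|H)=4t$ and
\[
\int\|v-z\|^2M(dz)=\|v\|^2-2b\rho\|v\|+b^2\rho^2+\rho^2/4\le\|v-z_a\|^2-\rho^2/2 .
\]
By (F1),
\[
e^{-\|v-z_a\|^2/2s}\le e^{4t-\rho^2/4s}\int e^{-\|v-z\|^2/2s}\,H(dz).
\]
We compare the term $\pi_ip_{i,s}(u)$ of main component $a$ with other terms of the same class. If $s<s_*$, its ratio to the term of its decoy is at most $N^7e^{4t-75t}=e^{-t}$. If $s\ge s_*$, we use that both heavy words dominate $(a,\mathbf 0)$ coordinatewise. By \eqref{eq:dom}, the ratio to the heavy term is at most
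\[
\frac{20}{N}\,(1+C_0s^{-m})^{2n}e^{4t}\le20e^{-5t}\le e^{-t}.
\]
In both cases, deleting main component $a$ changes the log-density by at most $e^{-t}$, and changes the posterior by at most $e^{-t}$ in total variation. It therefore changes the law of the answer by at most $(1+1/\tau)e^{-t}$. It changes the law of a fresh labeled sample by at most $1/N$.

\emph{The attack.} Given a test point from main component $a$, the adversary sets its second block to zero. This perturbation has norm $\rho$, and the resulting point is independent of $(z_a,y_a)$. Run the algorithm on this point, using the oracle from which main component $a$ has been deleted. The whole run is independent of $(z_a,y_a)$. So it errs with probability $1/2$, and each of its calls violates \eqref{eq:cap} with probability at most $e^{-t}$.

Couple this run with the true run one call at a time. They differ with probability at most
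\[
k^{1/30}\,(2+k^{1/30})\,N^{-1/10},
\]
which is below $0.01$ for large $k$. The main components have total mass at least $0.89$. Averaged over the random mixture, the error probability is therefore at least $0.89\cdot0.49>0.4$, and so the same holds for some fixed mixture. \eop

\end{document}
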